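# Non-negative Contrastive Learning without Latent Classes: Label Erasure and Its Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative contrastive learning (NCL) is meant to give interpretable features at no cost in accuracy. Its guarantees assume one feature for every latent class, whereas standard contrastive learning (CL) is accurate whenever the augmentation graph has a spectral gap and a small class overlap $\alpha$. We show that NCL does not inherit this guarantee. At width $k$, there are two-cluster problems with $\alpha=e^{-\Omega(\sqrt k)}$ on which CL has error $O(\alpha)$, while the features of every global minimizer of the spectral NCL loss are statistically independent of the label. A converse valid on all graphs shows that the exponent $\sqrt k$ is sharp. We also prove the first sparsity, semantic consistency and downstream guarantees for NCL that need no latent class model. Finally, a penalty on the feature norm restores error $O(\alpha)$ on clustered graphs, however wide the encoder is. All results apply equally to symmetric non-negative matrix factorization.

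## 1 Introduction

Wang et al. (2024) found that constraining the outputs of a contrastive encoder to be non-negative makes its features sparse and semantically consistent. They explained this with a latent class model. If there are at least as many features as latent classes, the co-occurrence matrix factorizes exactly, and rescaled class posteriors are optimal features.

With data augmentation, however, each natural image may form its own latent class, so the encoder is much too narrow for an exact factorization. For CL, HaoChen et al. (2021) removed this difficulty. They bounded the linear probe error using only the class overlap and the spectrum of the augmentation graph. Does the same guarantee hold once the features are non-negative? Do the features remain interpretable?

The answer to the first question is no, and the gap is exponential. Non-negative features cannot cancel. Overlapping nuisance features can therefore supply all the within-class similarity that the loss asks for, after which a class feature has nothing to add. The answer to the second question is yes, provided that the overlap is extremely small. Our contributions are as follows.

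- We show that global minimizers of NCL can **erase the label** where CL recovers it. This happens in a simple model as soon as $\alpha\ge5/k$, and in the worst case for $\alpha=e^{-\Omega(\sqrt k)}$.
- We prove a **matching converse** on arbitrary graphs, which places the erasure threshold at $\log(1/\alpha)\asymp\sqrt k$.
- We establish **semantic consistency, downstream accuracy, sparsity and orthogonality** without a latent class model, and we give a regularizer that prevents erasure.

## 2 Background on Non-negative Contrastive Learning

Let $\mathcal X$ be a finite set of views. A positive pair $(x,x^+)$ consists of two independent augmentations of one random natural sample. Each has marginal distribution $\mathcal P$, which has full support. A negative sample $x^-$ is an independent draw from $\mathcal P$. The spectral loss of an encoder $f:\mathcal X\to\mathbb R^k$ is

$$\mathcal L(f)=-2\,\mathbb E f(x)^\top f(x^+)+\mathbb E\big(f(x)^\top f(x^-)\big)^2 .$$

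CL minimizes it over all $f$, and NCL over all $f\ge0$. A *minimizer* always means a global minimizer.

**Equivalence to Matrix Factorization.** We identify $g\in L^2(\mathcal P)$ with the vector $\sqrt{\mathcal P}\,g$, and use the Frobenius norm for matrices. The operator $Ag(x)=\mathbb E[g(x^+)\mid x]$ is then the normalized co-occurrence matrix. Its eigenvalues are $1=\lambda_1\ge\lambda_2\ge\dots\ge0$, padded with zeros if necessary. With $M=\sum_jf_jf_j^\top$,

$$\mathcal L(f)=\|M\|^2-2\langle A,M\rangle=\|A-M\|^2-\|A\|^2 .$$

Thus NCL is symmetric non-negative matrix factorization (NMF) of $A$ (Wang et al., 2024).

### 2.1 The Guarantee for Signed Features

A label $y:\mathcal X\to\{0,1\}$ has *overlap at most $\alpha$* if $\Pr[y(x)\ne y(x^+)]\le\alpha$. It is *balanced* if both classes have probability $1/2$.

The function $u=2y-1$ satisfies $\langle u,(I-A)u\rangle\le2\alpha$, and CL features span the leading eigenvectors of $A$. Projecting $u$ onto their span gives a linear probe with

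$$\text{error}\le\frac{2\alpha}{1-\lambda_{k+1}} .\tag{1}$$

This is the spectral argument of HaoChen et al. (2021). The bound improves as the width grows.

We write $\operatorname{Err}(f)$ for the least error of *any* classifier that sees only $f(x)$. For a balanced label, $\operatorname{Err}(f)=1/2$ exactly when $f(x)$ is independent of $y(x)$. In that case we say that $f$ **erases** the label.

## 3 Label Erasure

Consider a vocabulary of $k$ words. A natural sample consists of a uniform class bit and a uniform pair of distinct words. An augmentation adds a uniform third word and flips the bit with probability $p$. A view is the resulting bit together with the unordered triple. Its label is the bit, so the overlap is $\alpha=2p(1-p)$.

**Theorem 1.** *Let $k\ge100$ and $5/k\le\alpha\le1/6$. In this model, every CL minimizer of width at least two has a linear probe with zero error. Every NCL minimizer of width $k$ erases the label.*

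One NCL minimizer has exactly one feature per word. It is sparse and easy to interpret, and it ignores the most stable attribute of the data. At width $2048$, an overlap of $0.25\%$ is enough.

The reason is a difference in scale. Separating the classes improves the loss by a constant. Sharing a word feature between the classes improves it by about $\alpha$, and there are $k$ such features.

### 3.1 Erasure at Exponentially Small Overlap

A feature can place much of its energy on very rare views. A thin bridge between the classes can therefore reward sharing by far more than its probability suggests.

**Theorem 2 (Label erasure).** *For every $\lambda\in(0,1/3]$ there are constants $c_\lambda,C_\lambda>0$ with the following property. For every $k\ge C_\lambda$, there is an augmentation distribution with $\lambda_3\le\lambda$ and a balanced label with overlap $\alpha\le e^{-c_\lambda\sqrt k}$ such that:*

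1. *every CL minimizer of width at least two has linear probe error at most $3\alpha$;*
2. *every NCL minimizer of width two has linear probe error at most $18\alpha$;*
3. *every NCL minimizer of width $k$ erases the label.*

*There is also such an example with $\alpha\le C_\lambda/k$ in which the width-$k$ NCL minimizers have $\|f(x)\|^2$ constant and at most $k$.*

These graphs have two almost disconnected clusters and a large spectral gap. Widening the NCL encoder takes it from exponentially small error to chance.

## 4 Theoretical Properties on Arbitrary Augmentation Graphs

### 4.1 Assumptions

In this section, the augmentation distribution is arbitrary and $f$ is any NCL minimizer of width $k$. The label $y$ is any binary label with overlap at most $\alpha\in(0,1)$, such as one class against the rest. The graph enters only through

$$\rho=\Big(\frac1{k+1}\sum_{i=1}^{k+1}\lambda_i^2\Big)^{1/2},\qquad\gamma=1-\rho .$$

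For every $m$ we have $\rho\le\lambda_{m+1}+\sqrt{m/(k+1)}$. Also, $\gamma>0$ exactly when the graph has at most $k$ connected components. The letter $C$ denotes an absolute constant.

### 4.2 The Erasure Threshold

**Theorem 3 (Converse).** *We have*

$$\operatorname{Err}(f)\le2\rho+\frac{34\sqrt k}{\log(1/\alpha)} .$$

*If $\|f(x)\|^2\le B$ for all $x$, then also $\operatorname{Err}(f)\le2\rho+2\sqrt{\alpha B}$.*

Fix $0<\lambda<1/4$ and consider all balanced problems with $\lambda_3\le\lambda$ and overlap at most $\alpha$. As $k\to\infty$, Theorems 2 and 3 give the following worst-case errors.

| | $\log(1/\alpha)\le c_\lambda\sqrt k$ | $\log(1/\alpha)\gg\sqrt k$ |
|---|---|---|
| CL | at most $3\alpha$ | at most $3\alpha$ |
| NCL | exactly $1/2$ | at most $2\lambda+o(1)$ |

Hence **the least overlap at which NCL can erase a label is $e^{-\Theta(\sqrt k)}$**. Every minimizer has $\mathbb E\|f(x)\|^2\le k$ by Lemma 1. So for minimizers of constant norm, the two theorems place the threshold at $\Theta(1/k)$.

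### 4.3 Semantic Consistency

Theorem 3 says that the representation contains the label. We next show that individual features respect it. For a nonzero feature, define its impurity and its weight by

$$\iota_j=\frac{\min_c\mathbb E[f_j1_{y=c}]}{\mathbb Ef_j},\qquad w_j=\frac{(\mathbb Ef_j)^2}{\sum_l(\mathbb Ef_l)^2} .$$

The impurity is the share of activation that falls outside the feature's main class. For the posterior features of Wang et al. (2024), $w_j$ is the probability of the $j$-th latent class.

**Theorem 4.** *If $\gamma>0$, every nonzero feature satisfies*

$$w_j\iota_j^2\le\frac{C\sqrt k}{\gamma^2\log(1/\alpha)} .$$

*In particular, if the graph has at most $k$ connected components, every feature is supported on a single component.*

For constant $\gamma$, the average impurity $\sum_jw_j\iota_j$ therefore tends to zero when $\log(1/\alpha)\gg k^{3/2}$. No exact factorization or uniqueness of the minimizer is needed.

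### 4.4 Downstream Generalization

Assign each feature to the class on which it has more expected activation. The *voting classifier* predicts the class whose features have the larger sum. It is a linear classifier with weights in $\{0,1\}$.

**Theorem 5.** *If $\gamma>0$, then for every integer $t\ge0$ the voting classifier has error at most*

$$e^{-\gamma t/2}+\frac{C\,(4\sqrt k/\gamma)^{t+4}}{\sqrt{\log(1/\alpha)}} .$$

For any fixed gap and target error, it is thus enough that $\alpha\le e^{-\operatorname{poly}(k)}$. By Theorem 2, a condition of this form is necessary.

### 4.5 Sparsity and Orthogonality

These two properties need no condition on the overlap. We measure the density of a feature by $(\mathbb Ef_j)^2/\mathbb Ef_j^2$ (Treves & Rolls, 1991). For a multiple of an indicator, this is its firing probability. Let $D=\mathbb E\|f(x)\|^2$ and $p_j=\mathbb Ef_j^2/D$, and let $c_{jl}$ be the cosine between $f_j$ and $f_l$ in $L^2(\mathcal P)$. Zero features are omitted.

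**Theorem 6.** *We have*

$$\sum_jp_j\frac{(\mathbb Ef_j)^2}{\mathbb Ef_j^2}\le\frac1{\sqrt D},\qquad\sum_{j,l}p_jp_lc_{jl}^2\le\frac1D .$$

*Moreover, $D\ge\sum_{i=1}^k\Pr[x^+\in S_i\mid x\in S_i]^2$ for any disjoint nonempty sets $S_1,\dots,S_k$. For every large $k$, there is a graph with $D\ge k/3$ on which the first bound is attained up to a constant factor.*

## 5 Extension to Regularized Objectives

Erasure is driven by many nuisance features that each gain a little from crossing the class boundary. A penalty on the feature norm suppresses them.

**Theorem 7.** *Let $y$ have $m$ classes with probabilities in $[\pi_{\min},\pi_{\max}]$ and overlap at most $\alpha$. Let $\lambda_{m+1}\le\mu<1$ and $k\ge m$. If $f\ge0$ minimizes $\mathcal L(f)+2\mu\,\mathbb E\|f(x)\|^2$, then the classifier $\arg\max_cf(x)^\top\mathbb E[f1_{y=c}]$ has error at most*

$$\frac{\pi_{\max}}{\pi_{\min}}\cdot\frac{16\alpha}{1-\mu} .$$

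On the graphs of Theorem 2, taking $\mu=1/3$ gives error at most $24\alpha$ at every width $k\ge2$. The cost is that the penalty also suppresses fine-grained features that other tasks might use.

## 6 Conclusion

When the co-occurrence matrix cannot be factorized exactly, non-negativity has a price. CL tolerates a constant class overlap, while NCL can lose the label entirely down to overlap $e^{-\Theta(\sqrt k)}$. At sufficiently small overlap, NCL features are semantically consistent and classify by a simple vote.

Three questions remain open. The exponent of $k$ needed for semantic consistency lies between $1/2$ and $3/2$. We do not know whether the term $2\rho$ in Theorem 3 can be removed at the scale $\sqrt k$. Finally, like the theory of Wang et al. (2024), our results concern the population spectral loss with unrestricted encoders, and they do not cover InfoNCE.

## Appendix A. Related Work

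The closest works are Wang et al. (2024), whose objective we study, and HaoChen et al. (2021), whose setting we adopt. The later analysis of Cui et al. (2026) retains the latent class model. Our examples do not contradict these results, because they have more latent classes than features.

**Relationship to Symmetric NMF.** Ding et al. (2005) and Kuang et al. (2012) developed symmetric NMF as a counterpart of spectral clustering. Known guarantees include uniqueness of exact factorizations (Huang et al., 2014) and consistency of an orthogonal variant in block models (Paul & Chen, 2016). Sengupta et al. (2018) showed that a related non-negative objective yields localized features on symmetric manifolds. We know of no earlier guarantee of class-pure factors on arbitrary graphs. Zhang (2025) constructed bad local minima, whereas the failures here occur at the global minimum.

**Relationship to Feature Suppression.** Contrastive learning can neglect one attribute in favor of another (Chen et al., 2021; Xue et al., 2023). In our examples, the same loss with the same width and data recovers the label when signs are allowed. The suppression is caused by non-negativity alone.

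**Sources of the Techniques.** Lemma 2 uses an entrywise non-negative multiplier, as is standard for semidefinite relaxations of clustering (Peng & Wei, 2007). Lemma 3 is a discrete form of the IMS localization formula (Cycon et al., 1987). Lemma 4 uses the classical logarithmic cutoff.

## Appendix B. Proofs

### B.1 Preliminary Lemmas

For an NCL minimizer $f$ of width $k$, write

$$R=A-M,\quad G_{jl}=\langle f_j,f_l\rangle,\quad\sigma_j=G_{jj},\quad M_{-j}=M-f_jf_j^\top,\quad S=\sum_j(\mathbb Ef_j)^2 ,$$

and define the quadratic form

$$q_j(v)=\sigma_j\|v\|^2-\langle v,(A-M_{-j})v\rangle .$$

Between vectors or matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order.

**Lemma 1 (Optimality conditions).**

- (a) *$Rf_j\le0$, with equality on the support of $f_j$.*
- (b) *$\sum_lG_{jl}^2\le\sigma_j\le1$, and $-\mathcal L(f)=\|M\|^2=\langle A,M\rangle\le D\le k$.*
- (c) *$q_j(f_j)=0$, and $q_j(v)\ge0$ for all $v\ge0$.*
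- (d) *Every non-negative encoder of width $k+1$ has loss at least $\mathcal L(f)-\rho^2$.*
- (e) *$\langle v,Rv\rangle\le\rho\|v\|^2$ for all $v\ge0$. Moreover, $\gamma\le S\le\sqrt D$.*

*Proof.* Part (a) is the first-order condition. It gives $\sum_lG_{jl}^2=\langle f_j,Af_j\rangle\le\sigma_j$. In particular $\sigma_j^2\le\sigma_j$, and summing over $j$ proves (b).

Adding a feature $v$ to $M_{-j}$ changes the loss by

$$\|v\|^4-2\sigma_j\|v\|^2+2q_j(v).\tag{2}$$

By (a), $q_j(f_j)=0$, so this equals $-\sigma_j^2$ at $v=f_j$. If a unit vector $v\ge0$ had $q_j(v)<0$, its best multiple would give $-(\sigma_j-q_j(v))^2<-\sigma_j^2$. This proves (c).

For (d), take a minimizer $M'$ of width $k+1$. By (b) and von Neumann's trace inequality,

$$\|M'\|^2=\langle A,M'\rangle\le\sqrt{k+1}\,\rho\,\|M'\| .$$

Hence $\sum_j(\sigma'_j)^2\le\|M'\|^2\le(k+1)\rho^2$. By (2), deleting its weakest feature raises the loss by at most $\rho^2$. The result has width $k$, which proves (d).

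For a unit vector $v\ge0$, appending $\sqrt t\,v$ to $f$ changes the loss by $t^2-2t\langle v,Rv\rangle$. So (d) gives $\langle v,Rv\rangle\le\rho$. Taking $v=1$ gives $1-S\le\rho$. Finally, $S=\langle1,M1\rangle\le\|M\|\le\sqrt D$. ∎

**Lemma 2 (Certificate).** *Let $M^*$ have rank $k$ and come from a non-negative encoder of width $k$. Let $\Lambda\ge0$ be symmetric with $\langle\Lambda,M^*\rangle=0$. Suppose that $A+\Lambda$ agrees with $M^*$ on the range of $M^*$, and that all its remaining eigenvalues are less than the least positive eigenvalue of $M^*$. Then every NCL minimizer of width $k$ has $M=M^*$.*

*Proof.* Every non-negative encoder satisfies

$$\mathcal L(f)\ge\|M\|^2-2\langle A+\Lambda,M\rangle ,$$

with equality at $M^*$. By the Eckart–Young theorem and the strict eigenvalue gap, $M^*$ uniquely minimizes the right side among positive semidefinite matrices of rank at most $k$. ∎

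**Spectra of set systems.** Let $\Omega$ be the set of $n$-subsets of $[k]$, where $k\ge2n$, and put $\kappa=n/(k-n)$. The Johnson scheme decomposes $\mathbb R^\Omega$ orthogonally as $V_0\oplus\dots\oplus V_n$. Here $V_0$ consists of the constants, and $\dim V_1=k-1$. We use three matrices that act as scalars on these spaces (Godsil & Meagher, 2016, Chapter 6).

- The walk $T$ deletes a uniform element and then inserts a uniform missing element. Its eigenvalue on $V_s$ is $\tau_s=(1-\frac sn)(1-\frac s{k-n+1})$.
- The walk $K$ moves to a uniform disjoint set. Its eigenvalue on $V_s$ is $(-1)^s\prod_{i<s}\frac{n-i}{k-n-i}$. This is $1$ on $V_0$, is $-\kappa$ on $V_1$, and has modulus at most $\kappa$ on the other spaces.
- The matrix $Z_{\omega\omega'}=|\omega\cap\omega'|$ has range $V_0\oplus V_1$. Its eigenvalue on $V_0$ is $(k-1)\kappa$ times its eigenvalue on $V_1$.

The matrices $Z$ and $K$ have disjoint supports. Also, $Z$ is the sum of the outer products of the $k$ non-negative vectors $1_{i\in\omega}$.

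### B.2 Proof of Theorem 1

Take $n=3$ and let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Then $A=((1-\alpha)I+\alpha X)\otimes T$. Set

$$\Lambda=\xi X\otimes K,\qquad\xi=\frac{(k-1)\kappa\tau_1-1}{1+(k-1)\kappa^2}=\frac{k/(k-2)}{1+9(k-1)/(k-3)^2}\in[0.9,1].$$

Consider first the functions that are even under flipping the bit. On these, $A+\Lambda$ has eigenvalue $1+\xi$ on $V_0$ and eigenvalue $\theta_1=\tau_1-\kappa\xi>0.6$ on $V_1$. By the choice of $\xi$, their ratio is $(k-1)\kappa$. So on this $k$-dimensional space, $A+\Lambda$ agrees with a positive multiple $M^*$ of $(I+X)\otimes Z$.

The remaining eigenvalues are all less than $\theta_1$:

- On odd functions in $V_0$, the eigenvalue is $1-2\alpha-\xi\le0.1$.
- On odd functions in $V_1$, it is $(1-2\alpha)\tau_1+\kappa\xi$. This is less than $\theta_1$ because $\kappa/\tau_1=4.5(k-2)/(k-3)^2<5/k\le\alpha$.
- On $V_s$ with $s\ge2$, it is at most $1/3+\kappa<0.4$.

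By Lemma 2, every minimizer has $M=M^*$. Two views that differ only in their bit have equal rows in $M^*$, so they have equal features. The label is therefore erased.

For CL, $2y-1$ is an eigenvector of $A$ with eigenvalue $1-2\alpha\ge2/3>\tau_1$. It belongs to the span of every minimizer of width at least two. ∎

### B.3 Proof of Theorem 2

Put $\theta=\lambda/2\le1/6$ and $n=1+\lceil40/\theta\rceil$. Choose an odd integer $N\ge1$ and a number $0<\eta\le1/N$ such that

$$g:=\frac{\theta\eta}{24nN}\ge\frac{8n^2}k .\tag{3}$$

We specify $N$ and $\eta$ in Step 5. A view is a pair $(t,\omega)\in\{0,\dots,N\}\times\Omega$, and its label is $1_{t>N/2}$.

**Step 1: a path with heavy endpoints.** For $v\in\mathbb R^{N+1}$, put $z_t=\sqrt\eta\,v_t$ at $t=0,N$, and $z_t=v_t$ elsewhere. Let $E$ project onto the two endpoints. Define symmetric matrices $W$ and $H$ by

$$v^\top Wv=\frac\theta4\sum_{t<N}(z_t+z_{t+1})^2,\qquad H=W+\beta E,\qquad\beta=\theta(1-\eta/2).$$

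Expanding the squares gives

$$v^\top(\theta I-H)v=\frac\theta4\sum_{t<N}(z_t-z_{t+1})^2 ,$$

so $\lambda_1(H)=\theta$. We have $\|v\|^2\le(3/\eta)\max_tz_t^2$ and $z_t^2\le2z_0^2+2N\sum_s(z_s-z_{s+1})^2$. Therefore

$$\|v\|^2\le6v_0^2+\frac{24N}{\theta\eta}\,v^\top(\theta I-H)v .\tag{4}$$

Applying (4) on the hyperplane $v_0=0$, and then on the whole space, gives

$$\lambda_2(H)\le\theta-g,\qquad\lambda_1\Big(H-\frac\theta{2n}E\Big)\le\theta-g .\tag{5}$$

**Step 2: the augmentation distribution.** Let $p>0$ be the unit vector with $p_t=p_{N-t}$ and

$$p_t=\sqrt\eta\,8^{-t}p_0\qquad(1\le t<N/2).$$

Then $63/128\le p_0^2\le1/2$. Set $\mathcal P(t,\omega)=p_t^2/|\Omega|$. The label is balanced.

Since $\tau_1\ge1/2$, the vector $(W+\beta E/\tau_1)p$ is at most $(5\theta/2)p_t$ at the endpoints and at most $(11\theta/4)p_t$ elsewhere. Hence

$$d=p-(W+\beta E/\tau_1)p$$

satisfies $p/2\le d\le p$. Let $d^{(c)}$ be the restriction of $d$ to class $c$, and put $r_c=d^{(c)}/\sqrt{\langle d^{(c)},p\rangle}$. Then $0\le r_c\le2p$. With $J$ the projection onto $V_0$, define

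$$A=W\otimes I+\frac\beta{\tau_1}E\otimes T+\sum_{c=0}^1r_cr_c^\top\otimes J .$$

By construction, $A\sqrt{\mathcal P}=\sqrt{\mathcal P}$. Every matrix on the right is a sum of outer products of non-negative vectors. For $T$, these are multiples of the indicators of containing a given $(n-1)$-set. Thus $A=\sum_aaa^\top$ for nonzero vectors $a\ge0$.

Introduce one natural sample for each $a$. Give it probability $\langle a,\sqrt{\mathcal P}\rangle^2$ and augmentation probabilities proportional to $a(x)\sqrt{\mathcal P(x)}$. The resulting normalized co-occurrence matrix is $A$.

The first two terms of $A$ are $\preceq(H/\tau_1)\otimes I$, and the last has rank two. So $\lambda_3\le2\theta=\lambda$. Only the middle edge of the path joins the classes, which gives

$$\alpha=\frac\theta2\,\eta\,p_0^2\,8^{1-N}\le\eta\,8^{-N}.\tag{6}$$

**Step 3: the profile of the features.** Let $A_s$ be the matrix by which $A$ acts on the first factor of $\mathbb R^{N+1}\otimes V_s$. Then

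$$A_1=H,\qquad A_0=H+Q,\qquad Q=\beta(\tau_1^{-1}-1)E+\sum_cr_cr_c^\top .$$

For $s\ge2$ we have $\tau_s/\tau_1\le1-1/n$, and so $A_s\preceq H-\frac\theta{2n}E$. Also $0\preceq Q\preceq A_0\preceq I$ and $0\le Q\le5pp^\top$.

Let $b>0$ be the unit Perron vector of $H'=H+(n/k)Q$, with eigenvalue $\theta'$. By (3), $\theta\le\theta'\le2\theta$. By uniqueness of the Perron vector, $b_t=b_{N-t}$.

Since $b^\top(\theta I-H)b\le n/k$, inequality (4) gives $1\le6b_0^2+1/(gk)$. Thus $b_0^2\ge1/8$, and so $b_0\ge p_0/2$. For $1\le t<N/2$, the eigenvector equation gives

$$\frac{b_t}{b_{t-1}}\ge\frac{H_{t,t-1}}{2\theta}=\frac{p_t}{p_{t-1}} .$$

It follows that $b\ge p/2$, and hence

$$Q\le20\,bb^\top .\tag{7}$$

**Step 4: the certificate.** Set

$$\xi=\theta'\,\frac{(k-1)\kappa-1}{1+(k-1)\kappa^2},\qquad\Gamma=\xi bb^\top-\frac Q{1+\kappa},\qquad\Lambda=\Gamma\otimes K .$$

By (3), $n\le(k-1)\kappa\le2n$ and $(k-1)\kappa^2\le1$. Therefore $20\le\theta(n-1)/2\le\xi\le n$, and (7) shows that $\Lambda\ge0$.

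Since $\kappa/(1+\kappa)=n/k$, the blocks of $A+\Lambda$ on $V_0$ and $V_1$ are

$$A_0+\Gamma=H'+\xi bb^\top,\qquad A_1-\kappa\Gamma=H'-\kappa\xi bb^\top .$$

Both have eigenvector $b$. The eigenvalues are $\theta'+\xi$ and $\theta_1=\theta'-\kappa\xi$, and their ratio is $(k-1)\kappa$. So on $b\otimes(V_0\oplus V_1)$, the matrix $A+\Lambda$ agrees with a positive multiple $M^*$ of $bb^\top\otimes Z$. This matrix has rank $k$, comes from $k$ non-negative features, and satisfies $\langle\Lambda,M^*\rangle=0$.

By (5), the other eigenvalues of these two blocks are at most $\theta-g+n/k$. The eigenvalues of the blocks with $s\ge2$ are at most $\theta-g+\kappa(\xi+1)$. All are less than $\theta_1\ge\theta-\kappa\xi$, because

$$\kappa(2\xi+1)\le6n^2/k<g .$$

By Lemma 2, every minimizer has $M=M^*$. Since $b$ and $p$ are symmetric under reflection, $f(t,\omega)=f(N-t,\omega)$. Reflection preserves $\mathcal P$ and exchanges the classes. This proves item 3.

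**Step 5: the parameters.** Put $C_\lambda=192n^3/\theta$, so that (3) reads $k\ge C_\lambda N/\eta$. Take $\eta=1/N$, where $N$ is the largest odd integer at most $\sqrt{k/C_\lambda}$. Then (6) gives $\alpha\le e^{-c_\lambda\sqrt k}$.

For the last assertion of the theorem, take $N=1$ and $\eta=C_\lambda/k$. Then $\mathcal P$ is uniform and $M^*$ has constant diagonal, so $\|f(x)\|^2=D\le k$.

**Step 6: signed and narrow encoders.** Item 1 follows from (1).

For item 2, the two normalized class indicators have loss $-2+4\alpha$. Let $\Pi$ project onto the span of an NCL minimizer of width two. Its loss is at least $-\|\Pi A\Pi\|^2\ge-\operatorname{tr}(\Pi A)$. Hence $\operatorname{tr}(\Pi A)\ge2-4\alpha>1$, so $\Pi$ has rank two and $\operatorname{tr}(\Pi(I-A))\le4\alpha$.

Let $\Pi_2$ project onto the two leading eigenvectors of $A$. Since $I-A\succeq\frac23(I-\Pi_2)$ and the two projections have equal rank,

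$$\|(I-\Pi)\Pi_2\|^2=\|(I-\Pi_2)\Pi\|^2\le6\alpha .$$

For $u=2y-1$, we obtain $\|u-\Pi u\|^2\le(\sqrt{3\alpha}+\sqrt{6\alpha})^2\le18\alpha$. This bounds the error of the sign of $\Pi u$. ∎

### B.4 Splitting a Feature

A *partition* is a finite family of functions $h_a\ge0$ with $\sum_ah_a^2=1$. For a partition, put

$$\chi(x,x')=1-\sum_ah_a(x)h_a(x')\in[0,1].$$

The *cost* of a function $\nu\ge0$ is $e(\nu)=\mathbb E[\nu(x)\nu(x^+)\chi(x,x^+)]$.

**Lemma 3.** *For every partition and every $j$,*

$$\sum_aq_j(h_af_j)+\sum_{l\ne j}\mathbb E\big[f_j(x)f_l(x)f_j(x^-)f_l(x^-)\chi(x,x^-)\big]=e(f_j).$$

*Every term on the left is non-negative.*

*Proof.* We have $\sum_a\|h_af_j\|^2=\sigma_j$ and $\sum_a\langle h_af_j,Ah_af_j\rangle=\langle f_j,Af_j\rangle-e(f_j)$. Similarly, $\sum_a\langle h_af_j,M_{-j}h_af_j\rangle$ equals $\langle f_j,M_{-j}f_j\rangle$ minus the second sum in the statement. Combine these identities with Lemma 1(c). ∎

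Write $\ell=\log(1/\alpha)$ and $a_i=\alpha^{-i/10}$.

**Lemma 4.** *Let $\nu\ge0$ satisfy $\mathbb E\nu^2\le1$, and let $i\in\{1,2\}$. There is a partition $(h_0,h_1,h_*)$ with $e(\nu)\le256/\ell^2$ such that, for $c\in\{0,1\}$,*

$$1\{y=c,\ \nu\le a_i\}\le h_c\le1\{y=c,\ \nu\le a_{i+1}\}.$$

*Proof.* Let $\varphi$ be $(5\pi/\ell)\log(\nu/a_i)$ clipped to $[0,\pi/2]$. Set $h_c=1_{y=c}\cos\varphi$ and $h_*=\sin\varphi$. Using primes for values at $x^+$,

$$\chi=1-\cos(\varphi-\varphi')+1_{y\ne y'}\cos\varphi\cos\varphi' .$$

The geometric mean is at most the logarithmic mean, so $\nu\nu'\log^2(\nu/\nu')\le(\nu-\nu')^2$ when $\nu\nu'>0$. Also $\mathbb E(\nu-\nu')^2\le2$. Therefore

$$e(\nu)\le\frac{25\pi^2}{\ell^2}+\alpha a_3^2=\frac{25\pi^2}{\ell^2}+\exp(-2\ell/5)\le\frac{256}{\ell^2}.\qquad∎$$

### B.5 Proof of Theorem 3

Apply Lemma 4 with $\nu(x)=\|f(x)\|/\sqrt k$ and $i=1$. By Cauchy–Schwarz,

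$$\sum_je(f_j)\le\varepsilon:=256k/\ell^2 .$$

We first isolate the views on which the classes cannot be told apart. Let $p_c(z)=\Pr[f(x)=z,\ y(x)=c]$. Define

$$v_c(x)=\frac{\min\{p_0(f(x)),p_1(f(x))\}}{p_c(f(x))}\quad\text{if }y(x)=c\text{ and }\nu(x)\le a_1,$$

and $v_c(x)=0$ otherwise. Then $0\le v_c\le1$. Since $\nu$ is a function of $f$, we have $\mathbb E[v_0\psi(f)]=\mathbb E[v_1\psi(f)]$ for every $\psi$. Hence

$$r=\mathbb Ev_c,\qquad\Sigma_{jl}=\mathbb E[v_cf_jf_l]$$

do not depend on $c$. As $\operatorname{Err}(f)=\sum_z\min_cp_c(z)$,

$$\operatorname{Err}(f)\le r+\Pr[\nu>a_1]\le r+\alpha^{1/5}\le r+2/\ell .\tag{8}$$

**Off-diagonal entries of $\Sigma$.** We have $\chi(x,x')=1$ whenever $v_0(x)v_1(x')>0$. Summing Lemma 3 over $j$ gives $\sum_{j\ne l}\Sigma_{jl}^2\le\varepsilon$.

**Diagonal entries of $\Sigma$.** Fix $j$. Put $g_c=h_cf_j$ and $s_c=\|g_c\|^2\ge\Sigma_{jj}$. Since $g_0$ is supported on class $0$, Cauchy–Schwarz gives $\langle f_j,g_0\rangle^2\le s_0(\sigma_j-s_1)$. By Lemmas 1(e) and 3,

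$$\rho s_0\ge\langle g_0,Rg_0\rangle=\sigma_js_0-q_j(g_0)-\langle f_j,g_0\rangle^2\ge s_0s_1-\varepsilon .$$

Thus $s_0(s_1-\rho)\le\varepsilon$, which implies $\Sigma_{jj}\le\rho+\sqrt\varepsilon$.

**Conclusion.** The two estimates give $\|\Sigma\|_{\rm op}\le\rho+2\sqrt\varepsilon$. By Cauchy–Schwarz,

$$\langle v_0,Mv_0\rangle=\|\mathbb E[v_0f]\|^2\le r\|\Sigma\|_{\rm op}.$$

Since $A\succeq0$ and $A1=1$, we have $\langle v_0,Av_0\rangle\ge r^2$. Lemma 1(e) and $\|v_0\|^2\le r$ now yield

$$r^2\le\rho r+r(\rho+2\sqrt\varepsilon).$$

So $r\le2\rho+2\sqrt\varepsilon$, and (8) proves the first bound.

For the second bound, use the partition $h_c=1_{y=c}$ and drop the condition on $\nu$ from the definition of $v_c$. Then $r=\operatorname{Err}(f)$, and the same argument applies with $\varepsilon=\alpha B$. ∎

### B.6 Proof of Theorem 4

Fix a nonzero feature $f_j$. Put $\sigma=\sigma_j$ and $\varepsilon=256/\ell^2$. We may assume $\varepsilon\le1$, since $w_j\iota_j^2\le1$.

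Apply Lemma 4 with $\nu=f_j$ and $i=1$, and put $g_c=h_cf_j$. Then

$$q_j(g_0)+q_j(g_1)\le\varepsilon,\qquad\mathbb E[f_j1_{y=c}]\le\mathbb Eg_c+\alpha^{1/10}.$$

Recall that $w_j\iota_j^2=\min_c\mathbb E[f_j1_{y=c}]^2/S$, that $S\ge\gamma$, and that $\alpha^{1/5}\le2/\ell$. It therefore suffices to prove

$$\min_c(\mathbb Eg_c)^2\le CS\sqrt{k\varepsilon}/\gamma^2 .\tag{9}$$

**Case 1: $\sigma\ge1-\gamma/2$.** Let $s=\min_c\|g_c\|^2$, which we may assume is positive. Replace $f_j$ by the two features $\sqrt\sigma\,g_c/\|g_c\|$. Their supports are disjoint, so by (2) the loss falls by at least $\sigma^2-2\varepsilon/s$. Lemma 1(d) gives

$$2\varepsilon/s\ge\sigma^2-\rho^2\ge\gamma/4 .$$

Hence $\min_c(\mathbb Eg_c)^2\le s\le8\varepsilon/\gamma$, which implies (9).

**Case 2: $\sigma<1-\gamma/2$.** We show that one of the pieces $g_c$ is almost orthogonal to all other features, and then that such a piece has small mean.

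Apply Lemma 4 again with $\nu=f_j$ and $i=2$, obtaining $(\tilde h_0,\tilde h_1,\tilde h_*)$. Choose $c\in\{0,1\}$ with $\|\tilde h_cf_j\|^2\le\sigma/2$. By Cauchy–Schwarz, merging the other two parts does not increase $\chi$. So Lemma 3 shows that $v=(1-\tilde h_c^2)^{1/2}f_j$ satisfies $q_j(v)\le\varepsilon$. Also $\|v\|^2\ge\sigma/2$. By (2), replacing $f_j$ with $f_j'=\sqrt\sigma\,v/\|v\|$ raises the loss by at most $4\varepsilon$.

Let $U$ be multiplication by $1\{y=c,\ f_j\le a_2\}$. Then $Uf_j'=0$ and $g_c\le Uf_j$. After the replacement, apply $I+tU$ to every other feature, where $0<t\le1$. This changes $M_{-j}$ by

$$\Delta=t(UM_{-j}+M_{-j}U)+t^2UM_{-j}U .$$

Since $\|M_{-j}\|^2\le k$, we have $\|\Delta\|^2\le9kt^2$.

Put $R'=A-M_{-j}-f_j'f_j'^\top$ and $\zeta=\langle Uf_j,M_{-j}f_j\rangle$. Lemma 1(a) gives $\langle Uf_l,Rf_l\rangle=0$ for every $l$. Together with $Uf_j'=0$ and $A\ge0$, this yields

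$$\langle R',UM_{-j}+M_{-j}U\rangle=2\zeta,\qquad\langle R',UM_{-j}U\rangle\ge-k .$$

The second modification changes the loss by $\|\Delta\|^2-2\langle R',\Delta\rangle$. Since $f$ is a minimizer,

$$0\le4\varepsilon-4t\zeta+11kt^2 .$$

Taking $t=\sqrt{\varepsilon/k}$, and using $M_{-j}\ge0$, gives

$$\langle g_c,M_{-j}g_c\rangle\le\zeta\le4\sqrt{k\varepsilon}.\tag{10}$$

Next, $q_j(g_c+t1)\ge0$ for every $t>0$. Since $q_j(1)\le S$, expanding gives

$$0\le\varepsilon-2t\big[(1-\sigma)\mathbb Eg_c-\langle1,M_{-j}g_c\rangle\big]+t^2S .$$

The bracket is therefore at most $\sqrt{\varepsilon S}$. By Cauchy–Schwarz for $M_{-j}\succeq0$ and (10), $\langle1,M_{-j}g_c\rangle\le\sqrt{S\zeta}$. Thus

$$\frac\gamma2\,\mathbb Eg_c\le\sqrt S\,(\sqrt\varepsilon+\sqrt\zeta),$$

which proves (9).

For the last assertion, let $y$ be the indicator of a connected component. Its overlap is zero, so we may let $\alpha\to0$. Every feature then lies entirely inside or entirely outside that component. ∎

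### B.7 Proof of Theorem 5

Let $s(x)=\sum_jf_j(x)$. We first show that $s$ is rarely tiny. By Lemma 1(a), Lemma 1(b) and Cauchy–Schwarz,

$$As\le Ms=\sum_lf_l\sum_jG_{lj}\le\sqrt k\,s .$$

For $i\ge1$, put $\delta_i=(\gamma/(4\sqrt k))^i$, $v_i=1\{s<\delta_i\}$ and $r_i=\mathbb Ev_i$. If $s(x)<\delta_{i+1}$, Markov's inequality gives $\Pr[s(x^+)\ge\delta_i\mid x]\le\gamma/4$. Also,

$$\langle v_i,Mv_i\rangle\le\langle s,v_i\rangle^2\le\delta_i^2r_i\le\gamma r_i/4 .$$

By Lemma 1(e),

$$(1-\gamma/4)\,r_{i+1}\le\langle v_{i+1},Av_i\rangle\le\langle v_i,Av_i\rangle\le(1-3\gamma/4)\,r_i .$$

Hence $r_{t+1}\le(1-\gamma/2)^t\le e^{-\gamma t/2}$.

Let $w(x)$ be the total activation at $x$ of the features assigned to the wrong class. Theorem 4 and $S\le\sqrt k$ give

$$\mathbb Ew=\sum_j\min_c\mathbb E[f_j1_{y=c}]\le\frac{Ck^{3/2}}{\gamma\sqrt\ell}.$$

An error or a tie requires $w(x)\ge s(x)/2$. Its probability is at most $r_{t+1}+2\mathbb Ew/\delta_{t+1}$, which gives the stated bound. ∎

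### B.8 Proof of Theorem 6

The two sums equal $S/D$ and $\|M\|^2/D^2$, so the bounds follow from Lemma 1(b) and (e).

For disjoint sets $S_i$, put $r_i=\Pr[x^+\in S_i\mid x\in S_i]$. The features $\sqrt{r_i/\mathcal P(S_i)}\,1_{S_i}$ have loss $-\sum_ir_i^2$. Hence $D\ge-\mathcal L(f)\ge\sum_ir_i^2$.

For tightness, let $n=2\lfloor\sqrt k/8\rfloor$. Augment a uniform $\omega\in\Omega$ by $n/2$ steps of $T$, so that $A=T^n$. As $k\to\infty$, its eigenvalue on $V_1$ tends to $1/e$. Its eigenvalues on $V_s$ for $s\ge2$ are at most $e^{-2}$. Take

$$\Lambda=\xi K,\qquad\xi=\frac{(k-1)\kappa\tau_1^n-1}{1+(k-1)\kappa^2}.$$

For large $k$ we have $\xi>0$ and $\kappa\xi\le(1+o(1))/(16e)$. On $V_0\oplus V_1$, the matrix $A+\Lambda$ agrees with a multiple of $Z$ whose positive eigenvalues exceed $1/3$. Its other eigenvalues are below $1/5$. By Lemma 2, $M$ is this multiple of $Z$. Therefore $D\ge k/3$ and $S/D=n/k=(1+o(1))/(4\sqrt k)$. ∎

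### B.9 Proof of Theorem 7

Write $A-\mu I=B_+-B_-$ for the decomposition into positive and negative spectral parts. Up to a constant, the objective is

$$\Phi(M)=\|B_+-M\|^2+2\langle B_-,M\rangle\ge\|B_+-M\|^2 .$$

Let $\Pi$ project onto the span of the class indicators. The matrix $M_0=(1-\mu)\Pi$ is feasible because $k\ge m$. Put

$$\phi=m-\operatorname{tr}(A\Pi)=\sum_c\Pr[y(x^+)\ne c\mid y(x)=c]\le\alpha/\pi_{\min}.$$

Since $\lambda_{m+1}\le\mu$, we have $\|B_+\|^2\le m(1-\mu)^2$. Consequently,

$$\Phi(M)\le\Phi(M_0)=\|B_+\|^2-2\langle A-\mu I,M_0\rangle+\|M_0\|^2\le2(1-\mu)\phi .$$

The triangle inequality gives $\|M-M_0\|^2\le8(1-\mu)\phi$. The class indicators are orthogonal and have squared norm at most $\pi_{\max}$, so

$$\sum_c\Big\|\frac{M1_{y=c}}{1-\mu}-1_{y=c}\Big\|^2\le\frac{8\pi_{\max}\phi}{1-\mu}.$$

The score of class $c$ at $x$ is $(M1_{y=c})(x)$. At any misclassified view, the squared differences on the left sum to at least $1/2$. The error is therefore at most $16\pi_{\max}\phi/(1-\mu)$. ∎
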